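\documentclass[a4paper]{article}
\usepackage[UKenglish]{babel}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\pdl}{\mathcal{PDL}^-}
\newcommand{\dep}[1]{{=}(#1)}
\newcommand{\DSP}{\mathsf{DelaySpaceP}}
\newcommand{\ETS}{\textup{\textsc{EnumTeamSize}}}
\newcommand{\pETS}{\textup{\textsc{p-EnumTeamSize}}}
\newcommand{\lex}{\mathrm{lex}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\title{Sorting Teams in Polynomial Space:\\
Conditional Lower Bounds and a Nearly Matching Algorithm\\
for Poor Man's Propositional Dependence Logic}
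\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meier and Reinbold enumerate the polynomially sized satisfying teams of a formula of Poor Man's propositional dependence logic by increasing cardinality, either with polynomial delay and exponential space or with incremental delay and polynomial space.
We ask how much of this order survives when delay and space are both polynomial.
Unconditionally, the teams can be sorted up to a factor of $2n$, where $n$ is the number of variables.
Our lower bounds assume that solution sets of quadratic equations over $\F_2$ cannot be printed quickly, in small space, from short advice.
The superpolynomial form of this assumption follows from the existence of keyless multi-collision resistant hash functions.
It rules out the exact order, and it is necessary for this conclusion if the precomputation time is unrestricted.
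A nearly exponential form rules out every factor $n^{1-\varepsilon}$.
The exponential form rules out every factor $o(n/\log^3 n)$, and also the exact order with FPT delay and FPT space.
The hard formulas have length exponential in $n$.
\end{abstract}

\section{Introduction}

Suppose that a table \textsc{Parcel} has the Boolean attributes \textsc{Abroad} (A), \textsc{Bulky} (B) and \textsc{Surcharge} (S), and that the first two determine the third.
Its legal instances are the sets of rows, or \emph{teams}, that satisfy the dependence atom $\dep{\{A,B\},\{S\}}$.
A generator of test databases for such a schema should deliver instances at a steady pace, use little memory, and present small instances before large ones.
This paper is about the conflict between these three wishes.

The pace of an enumeration algorithm is measured by its \emph{delay} \cite{JYP}.
Polynomial delay in order of size is often bought with an exponentially large queue.
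This happens for the models of Horn formulas \cite{COS} and, in the parametrised setting, for graph modification problems \cite{CKMMOV}.
Capelli and Strozecki \cite{CS} showed that a queue whose only purpose is to even out the delay can be replaced by a polynomial amount of memory.
Their method, geometric amortisation, changes the order of the output.

Dependence logic is due to V\"a\"an\"anen \cite{V}.
Its enumeration problems were first studied by Meier and Reinbold \cite{MR}; see \cite{HMMV} for the first-order case.
They considered the Poor Man's fragment $\pdl$, which consists of conjunctions of literals and dependence atoms.
For teams of polynomial size they gave two algorithms that sort by cardinality.
The first has polynomial delay and uses exponential space.
The second uses polynomial space, but its delay grows with the number of outputs.
Their space lower bounds concern teams of unrestricted size and algorithms that store a representative of every orbit under bit flips, so they do not exclude an algorithm with the merits of both.
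Meier \cite{M} later singled out this trade-off as an open question.
We know of no earlier lower bound for it.

Some assumption is unavoidable, because the next team can be found by binary search if $\mathsf P=\mathsf{NP}$.
We assume that certain easily recognised sets are hard to \emph{replay}: no short program prints them with little time per element and little space, however long one may search for the program.
Assumptions of this kind come from the keyless hash functions of Bitansky, Kalai and Paneth \cite{BKP} and the incompressible problems of Bitansky and Lin \cite{BL}.
We use a superpolynomial version (H1), a nearly exponential version (H2) and an exponential version (H3).
We do not derive any of them from $\mathsf P\ne\mathsf{NP}$.

In this paper, we show that under (H1) the two algorithms of Meier and Reinbold cannot be combined.
We then measure by how much the order has to be given up, using approximate orders as in \cite{FLN,KS}.
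We construct an algorithm with polynomial delay and space in which no team is more than $2n$ times as large as a later one, where $n$ is the number of variables.
Under (H2) the factor cannot be lowered to $n^{1-\varepsilon}$, and under (H3) not to $o(n/\log^3n)$.
Under (H3) we also answer the parametrised form of Meier's question in the negative.
The lower bounds rest on an unconditional construction: every graph on $M$ vertices gives a formula of length $M^{O(1)}$ in $O(\log M)$ variables whose satisfying teams with at least $105$ members are, up to bit flips, exactly the cliques of that size.

\section{Preliminaries}

Algorithms are deterministic RAMs with logarithmic costs, and a solution is held in memory when it is output.
Space is the number of bits needed to write down a configuration.
Logarithms are binary, and $[p]=\{1,\dots,p\}$.

\paragraph*{Team-based propositional logic}
A formula $\varphi\in\pdl$ is a conjunction of constants, literals and atoms $\dep{P,Q}$, where $P$ and $Q$ are sets of variables.
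We write $n$ for its number of variables and identify assignments with vectors in $\F_2^n$.
A \emph{team} is a set $T\subseteq\F_2^n$, and a \emph{$k$-team} has $k$ members.
A team satisfies a literal or constant if all its members do.
It satisfies $\dep{P,Q}$ if any two members that agree on $P$ agree on $Q$.
Subteams of satisfying teams are satisfying.

Assignments are ordered as binary numbers.
The order $<_\lex$ compares teams lexicographically by their increasing lists of members, with a proper prefix coming first.

\paragraph*{Enumeration problems}
An enumeration algorithm outputs every solution once.
Its \emph{delay} is the longest time it spends before the first output, between two outputs, or after the last one.
The class $\DSP$ contains the problems that can be enumerated with polynomial delay and polynomial space simultaneously.
With \emph{free precomputation}, the time before the first output is not counted, while the space bound still applies throughout.

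\begin{proposition}[{\cite[Theorem 6]{CS}}]\label{prop:cs}
Suppose that an algorithm uses space $s$, outputs its $i$-th solution within $ip$ steps for every $i$, and stops with the last of its $Z$ solutions, where bounds $p,s,Z$ are known.
Then the same solutions can be enumerated, in some order, with delay $O(p\log(Z+1))$ and space $O(s\log(Z+1))$.
\end{proposition}

\paragraph*{Group action}
The group $\F_2^n$ acts on teams by flipping bits: $z+T=\{z+s:s\in T\}$.
Whether two assignments violate a dependence atom depends only on their sum.
Hence the action preserves every conjunction of dependence atoms \cite{MR}.

\paragraph*{Replaying sets}
Fix a universal multitape Turing machine $\mathcal U$ with a write-only output tape, whose overhead per simulated step is polynomial in the space of the simulated machine.
A \emph{quadratic system} is a finite set of polynomial equations of degree at most two over $\F_2$.

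\begin{definition}[Replay cost]
For a finite set $S$ of strings, $\rho(S)$ is the least $r$ for which some program of length at most $r$ makes $\mathcal U$ print exactly the elements of $S$, once each, using at most $r$ work cells and at most $r(|S|+1)$ steps.
Let $\rho(m)$ be the maximum of $\rho(S)$ over the solution sets $S$ of quadratic systems in at most $m$ variables.
\end{definition}

The program may depend on $S$ in any way.
Our hypotheses, in increasing strength, are the following.
\begin{description}
\item[(H1)] $\rho(m)$ is not bounded by a polynomial.
\item[(H2)] For every $\gamma<1$ we have $\rho(m)\ge 2^{m^\gamma}$ for infinitely many $m$.
\item[(H3)] For some $\gamma>0$ we have $\rho(m)\ge 2^{\gamma m}$ for infinitely many $m$.
\end{description}
We discuss them in Section~\ref{sec:hyp}.

Two standard facts will be used.
First, the inputs accepted by a Boolean circuit with $m$ gates (of fan-in at most two, inputs included) are the bijective projection of the solution set of a quadratic system in $m$ variables, one per gate.
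Second, every quadratic system in $m$ variables has the same solutions as one with $m+1$ equations.
Indeed, a fixed non-solution satisfies $m+1$ random linear combinations of the equations with probability $2^{-m-1}$.

\section{Results}

We first present the algorithm, then the lower bounds, and finally examine the hypotheses.
The problems are those of \cite{MR}.

\begin{problem}
In $\ETS(\pdl,f)$ the input is $\varphi\in\pdl$, and the satisfying teams $T$ with $1\le|T|\le f(|\varphi|)$ have to be output by non-decreasing cardinality.
In $\pETS(\pdl)$ the bound on $|T|$ is a parameter $k$ given with the input.
\end{problem}

We call $f$ a \emph{polynomial size bound} if it is computable in polynomial time and there is $c\ge1$ with $N^{1/c}\le f(N)\le N^c$ for all large $N$.

\begin{definition}[Approximate order]
A sequence of teams is \emph{$\alpha$-sorted} if $|T|\le\alpha|T'|$ whenever $T$ precedes $T'$.
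\end{definition}

Thus the order of cardinality is the case $\alpha=1$.

\subsection{Sorting up to a factor of $2n$}

Fix $\varphi$ and a size bound $k\ge1$.
As in \cite{MR}, we delete the variables fixed by literals and restore them in each output.
If $\varphi$ is contradictory or no variable remains, the task is trivial.
So let $\varphi$ be a conjunction of dependence atoms with $n\ge1$.
In this subsection, ``polynomial'' means polynomial in $|\varphi|+k$.

A \emph{node} is a satisfying team $T$ with $\vec0\in T$ and $|T|\le k$.
The nodes form a tree with root $\{\vec0\}$, in which the parent of a node is obtained by deleting its largest member.
The preorder of this tree is $<_\lex$.
The successor of a node can therefore be found in polynomial space by testing at most $k2^n$ teams, and it has at most one more member.

\subsubsection{Sharing orbits}

Meier and Reinbold use the output of orbits to pay for searches through $\F_2^n$.
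We need a version of this idea that does not record which orbits have been output.

\begin{lemma}\label{lem:packet}
The satisfying teams of cardinality between $1$ and $k$ can be partitioned into \emph{packets}, one for each node.
The packet of $T$ consists of at least $2^n/(2k)$ teams of cardinality $|T|$, and it can be enumerated from $T$ with polynomial delay and space.
\end{lemma}
\begin{proof}
Every orbit of such teams contains a node $T$.
Let $H$ be its stabiliser.
Since $\vec0\in T$, we have $H\subseteq T$, so $H$ can be computed in polynomial time.
The team $z+T$ is a node exactly if $z\in T$, and $T$ is a union of cosets of $H$.
Hence the orbit has $2^n/|H|$ members, of which $\nu=|T|/|H|$ are nodes.

List these nodes lexicographically as $T_0,\dots,T_{\nu-1}$.
From the sorted list of $H$, compute a basis of a complement of $H$ in $\F_2^n$.
The orbit consists of the distinct teams $u+T_0$ with $u$ in this complement, and we number them by reading the coordinates of $u$ as a binary number.
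This numbering depends only on the orbit.
The packet of $T_i$ consists of the teams whose number is $i$ modulo $\nu$.
It has at least $\lfloor 2^n/|T|\rfloor\ge2^n/(2k)$ members.
\end{proof}

\begin{example}
For $\dep{\{x_1,x_2\},\{x_3\}}$ the team $\{000,010,100\}$ has trivial stabiliser.
Its orbit has eight members and three nodes, whose packets have sizes $3$, $3$ and $2$.
\end{example}

\subsubsection{The algorithm}

It remains to list the nodes in a $2n$-sorted order, where we may spend $2^n$ times a polynomial between two of them.
We traverse the tree in preorder.
Whenever the traversal has gone deep enough, we interrupt it and sweep up all remaining nodes of the next small cardinality by brute force.
The waiting time is filled with solutions that have been held back, as in Uno's output queue \cite{U}.
Here the held-back solutions need not be stored, because they are subteams of a single large node.

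For $j\ge1$ let $W_j=\{s_0<s_1<\dots<s_{2nj+1}\}$ be the lexicographically first node of cardinality $2nj+2$, if there is one.
Its \emph{reserve} is
\[
R_j=\bigl\{\{s_0,t_1,\dots,t_{nj}\} : t_i\in\{s_{2i},s_{2i+1}\}\text{ for all }i\in[nj]\bigr\},
\]
and we put $R_0=\emptyset$.
The reserve $R_j$ consists of $2^{nj}$ nodes of cardinality $nj+1$, so different reserves are disjoint.
Its members omit $s_1$ and therefore come after $W_j$ in $<_\lex$.
Given $W_j$, we can test membership in $R_j$ in polynomial time and run through $R_j$ with a counter of $nj$ bits.

Algorithm~\ref{alg} uses a procedure \textsc{Idle}.
Every fifth call of \textsc{Idle} emits the next unused member of the current reserve $R_j$, and the other calls do nothing.

\begin{algorithm}[ht]
\caption{Emitting the nodes in a $2n$-sorted order}\label{alg}
\begin{algorithmic}[1]
\State $j\gets0$
\For{each node $T$ in lexicographic order}\Comment{the traversal}
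  \State \textbf{if} $2\le|T|\le j+1$ or $T\in R_1\cup\dots\cup R_j$ \textbf{then} \textsc{Idle} \textbf{else} emit $T$
  \If{$|T|=2n(j+1)+2$}
    \State emit all unused members of $R_j$
    \State $j\gets j+1$; \ $W_j\gets T$
    \For{each $(j+1)$-team $X$ with $\vec0\in X$}\Comment{sweep $j$}
      \If{$X$ is a node, $W_j<_\lex X$ and $X\notin R_1\cup\dots\cup R_j$}
        \State emit $X$
      \Else
        \State \textsc{Idle}
      \EndIf
    \EndFor
  \EndIf
\EndFor
\State emit all unused members of $R_j$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:once}
\textup{\textsc{Idle}} never requests a member of an exhausted reserve, and every node is emitted exactly once.
\end{lemma}
\begin{proof}
There are no calls while $j=0$.
For a fixed $j\ge1$, sweep $j$ makes at most $2^{nj}$ calls.
The traversal makes at most $\sum_{i=1}^j2^{ni}\le2\cdot2^{nj}$ calls for nodes of cardinality $2,\dots,j+1$, and the same bound holds for members of reserves.
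So at most $5\cdot2^{nj}$ consecutive calls occur while $R_j$ is current, and at most $2^{nj}=|R_j|$ of them emit.

Let $X\in R_i$.
It is emitted once as a member of its reserve.
The traversal reaches $X$ after $W_i$ and skips it.
Sweep $i$ and all later sweeps exclude it, and earlier sweeps concern cardinalities at most $i<|X|$.

The root is emitted first and never again.
Finally, let $X$ be a node of cardinality $i+1\ge2$ that lies in no reserve.
If $W_i$ exists and $W_i<_\lex X$, then sweep $i$ emits $X$ and the traversal later skips it.
Otherwise no sweep emits $X$, and the traversal reaches it while $j<i$ and emits it.
\end{proof}

\begin{lemma}\label{lem:sorted}
The emitted sequence is $2n$-sorted.
\end{lemma}
\begin{proof}
By the end of sweep $j$, all nodes of cardinality at most $j+1$ have been emitted.
For nodes outside the reserves this follows from the last paragraph of the previous proof.
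For a member of $R_i$ we have $ni\le j$.
The existence of $W_1$ forces $n\ge2$, so $i<j$, and $R_i$ was emptied before sweep $j$.

Consider a node other than the root that is emitted after the end of sweep $j$ and not later than the end of sweep $j+1$.
Here sweep $0$ stands for the start of the run, and a sweep that never happens for its end.
This node has at least $j+2$ members.
The traversal has not gone beyond $W_{j+1}$, so all earlier emissions have at most $2n(j+1)+2\le2n(j+2)$ members.
\end{proof}

\begin{theorem}\label{thm:upper}
Given $\varphi\in\pdl$ in $n\ge1$ variables and $k\ge1$, the satisfying teams of cardinality between $1$ and $k$ can be enumerated in a $2n$-sorted order with delay and space polynomial in $|\varphi|+k$.
\end{theorem}
\begin{proof}
Algorithm~\ref{alg} stores $O(k)$ teams and a few counters.
Every loop iteration emits a node or calls \textsc{Idle}.
Hence, for some polynomial $p$, at most $2^np$ steps pass between an emission and the next emission or the end of the run.
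The first node $\{\vec0\}$ is available at once.

Replace each emitted node by its packet.
After each output from the current packet, run Algorithm~\ref{alg} for $2kp$ further steps, pausing as soon as it has produced the next node.
By Lemma~\ref{lem:packet}, the next node or the end of the run is reached when the packet is finished.
Lemmas~\ref{lem:once} and~\ref{lem:sorted} give correctness and the order.
\end{proof}

\subsection{Limits of sorting in small space}

The configuration of an algorithm at the moment of its first large output is a short description of everything it will output later.
We construct formulas for which these later outputs are little more than a prescribed solution set.

\subsubsection{Embedding graphs}

The satisfying teams of a conjunction of dependence atoms are the cliques of a Cayley graph on $\F_2^n$.
Graphs can be embedded into Cayley graphs by means of Sidon sets \cite{BS}, and this can be done so that large cliques are preserved \cite{CGV,GR}.
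Dependence atoms pose a further obstacle: the set of permitted differences is always closed under the bitwise disjunction $\vee$.
We therefore have to permit many unwanted differences and show that they create no large teams.

\begin{lemma}\label{lem:union}
Let $\Delta\subseteq\F_2^n$ contain $\vec0$ and be closed under $\vee$.
There is a conjunction of at most $2^n$ dependence atoms in $n$ variables that a team $T$ satisfies exactly if $s+t\in\Delta$ for all $s,t\in T$.
\end{lemma}
\begin{proof}
Let $Z(w)$ be the set of variables that are zero in $w$, and write $u\preceq w$ for the coordinatewise order.
For $w\notin\Delta$ let $w^\circ$ be the disjunction of all $u\in\Delta$ with $u\preceq w$.
Then $w^\circ\in\Delta$, so $w^\circ\ne w$.
A pair with sum $u$ satisfies $\dep{Z(w),Z(w^\circ)}$ exactly if $u\preceq w$ implies $u\preceq w^\circ$.
This holds for all $u\in\Delta$ and fails for $u=w$.
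Take these atoms for all $w\notin\Delta$, and one trivial atom that mentions all variables.
\end{proof}

\begin{theorem}\label{thm:embed}
For every graph $G=(V,E)$ with $M\ge2$ vertices there are a formula $\varphi_G\in\pdl$ of length $M^{O(1)}$ in $n=O(\log M)$ variables and an injection $c\colon V\to\F_2^n$ with the following property.
The map $(z,Q)\mapsto z+c(Q)$ is a bijection from the pairs of a vector $z\in\F_2^n$ and a clique $Q$ with $|Q|\ge105$ to the satisfying teams with at least $105$ members.
\end{theorem}
\begin{proof}
Let $n=\lceil450\ln(4M^6)\rceil$, and let $|u|$ denote the Hamming weight.
Choose the \emph{codewords} $c(v)$ so that
\begin{equation}\label{eq:code}
\frac{7n}{15}\le\Bigl|\sum_{v\in A}c(v)\Bigr|\le\frac{8n}{15}
\qquad\text{for all }A\subseteq V\text{ with }|A|\in\{2,4,6\}.
\end{equation}
For random codewords, each of these at most $M^6$ conditions fails with probability at most $2e^{-n/450}$ by Hoeffding's inequality, so such a choice exists.
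Put $\mathcal C=c(V)$.

Call a vector \emph{light} if it is the sum of two distinct codewords, and \emph{heavy} if its weight is at least $7n/10$.
By \eqref{eq:code}, a light vector determines its pair of codewords and is not heavy.
For distinct light vectors $u,u'$, the sum $u+u'$ is a sum of two or four distinct codewords, so
\[
|u\vee u'|=\tfrac12\bigl(|u|+|u'|+|u+u'|\bigr)\ge\tfrac{7n}{10}.
\]
Therefore the set
\[
\Delta=\{\vec0\}\cup\{c(a)+c(b):ab\in E\}\cup\{u:u\text{ is heavy}\}
\]
is closed under $\vee$.
Let $\varphi_G$ be its formula from Lemma~\ref{lem:union}.
It is satisfied by $z+c(Q)$ for every $z$ and every clique $Q$.
For the converse we need three observations.

(a) \emph{Two different translates of $\mathcal C$ share at most two points.}
If $z\ne\vec0$ and $y\in\mathcal C\cap(z+\mathcal C)$, then $z$ is light and $y$ belongs to its pair.

(b) \emph{A set $X$ of at least five vectors with pairwise light sums lies in a translate of $\mathcal C$.}
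This is the argument of \cite[Proposition~7.2]{GR}.
Fix $x_0\in X$, and assign to every other $x\in X$ the pair of codewords with sum $x+x_0$.
If the pairs of $x$ and $x'$ were disjoint, the light vector $x+x'$ would also be a sum of four distinct codewords.
Then a sum of two, four or six distinct codewords would vanish, contrary to \eqref{eq:code}.
Four or more pairwise intersecting pairs have a common element $y$, so $X\subseteq x_0+y+\mathcal C$.

(c) \emph{No vector has a heavy sum with eleven different codewords.}
Suppose that $x+y_1,\dots,x+y_{11}$ are heavy, and write $\hat u\in\{\pm1\}^n$ for the sign vector of $u$.
Then $\langle\hat x,\hat y_i\rangle\le-2n/5$, and $\langle\hat y_i,\hat y_j\rangle\le n/15$ for $i\ne j$.
The Cauchy--Schwarz inequality gives the contradiction
\[
19n^2<\Bigl(\frac{22n}{5}\Bigr)^2\le\Bigl\langle\hat x,\sum_i\hat y_i\Bigr\rangle^2
\le n\Bigl(11n+\frac{110n}{15}\Bigr)<19n^2 .
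\]

Now let $T$ be a satisfying team with $|T|\ge105$.
The sum of two distinct members is light or heavy.
No three members have pairwise heavy sums, because the three distances between three binary vectors add up to at most $2n$.
By the Ramsey bound $R(3,14)\le\binom{15}{2}=105$, some $14$ members have pairwise light sums.
By (b) they lie in a translate $z+\mathcal C$.
By (c), any other $x\in T$ has a light sum with at least four of them.
By (b), $x$ and these four lie in a translate of $\mathcal C$, which is $z+\mathcal C$ by (a).

Hence $T=z+c(Q)$ for some $Q\subseteq V$, and $z$ is unique by (a).
All sums of two distinct members are light and belong to $\Delta$, so $Q$ is a clique.
\end{proof}

\subsubsection{Constructing encodings}

\begin{definition}[Encoding]
Let $105\le D\le K\le L$.
A \emph{$(D,K,L)$-encoding} of a set $S$ of strings is a $K$-partite graph with at most $L$ vertices such that
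\begin{enumerate}
\item every clique with at least $D$ vertices is contained in a $K$-clique, and
\item some circuit of size at most $L$ maps the $K$-cliques bijectively onto $S$.
\end{enumerate}
\end{definition}

For the exact order, $D=K$ suffices, and the usual consistency graph \cite{FGLSS} does the job.

\begin{lemma}\label{lem:simple}
The solution set of a quadratic system in at most $m$ variables has a $(K,K,L)$-encoding with $L=m^{O(1)}$.
\end{lemma}
\begin{proof}
Take a circuit with $K=m^{O(1)}$ gates, $K\ge105$, that accepts exactly the solutions.
Each gate gives one part.
Its vertices are the correct joint valuations of the gate and its predecessors, where the output gate must have value $1$.
Vertices of different parts are adjacent if they agree on all gates they share.
The $K$-cliques are the accepting computations.
\end{proof}

For approximate orders we need $D$ to be much smaller than $K$.
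The next construction combines packed secret sharing \cite{FY} with the row and column test of verifiable secret sharing \cite{BGW}.
Algebraic encodings also underlie recent gap reductions for the clique problem \cite{Lin,Sub,Note}.
A gap in the clique number would not suffice here, since we must account for every clique above the threshold.

\begin{lemma}\label{lem:threshold}
Let $h\ge4$, $D=3h^3$ and $K\ge D$.
The solution set $S$ of a quadratic system in at most $m$ variables has a $(D,K,L)$-encoding with
$\log L=O\bigl((m/h+h^3)\log K\bigr)$, where the implied constant is absolute.
\end{lemma}
\begin{proof}
Let $\F$ be the field whose order $q$ is the least power of two with $q\ge K$.
Let $p$ be the least multiple of $D$ with $ph\ge m+1$.
Reduce the system to $m+1$ equations and add new variables until there are $ph$ of them.
Add $\xi^2=\xi$ for each old variable $\xi$ and $\xi=0$ for each new one.
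The solutions over $\F$ now correspond to $S$, and after adding trivial equations there are exactly $2ph$ equations.

Split the variables into blocks $x_1,\dots,x_h\in\F^p$, and the equations into $h$ blocks of $2p$ each.
A monomial meets at most two blocks of variables, so the system takes the form
\begin{equation}\label{eq:system}
\sum_{i,j\in[h]}Q_{lij}(x_i,x_j)=0\qquad(l\in[h])
\end{equation}
with polynomial maps $Q_{lij}\colon\F^p\times\F^p\to(\F^2)^p$ of degree at most two.

\emph{Solutions as polynomials.}
Choose $h^3$ distinct points $\beta_{lij}\in\F$, with Lagrange polynomials $\ell_{lij}$ of degree less than $h^3$, and put
\[
P(z;U,V)=\sum_{l,i,j}\ell_{lij}(z)\,Q_{lij}(U,V).
\]
Let $B$ be the set of triples $(u,v,y)$ with $u,v\in\F[z]$ of degree less than $h^3$ and $y\in\F[z]^2$ of degree less than $D$ such that
\begin{itemize}
\item for some $\xi\in\F^h$ we have $u(\beta_{lij})=\xi_i$ and $v(\beta_{lij})=\xi_j$ for all $l,i,j$, and
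\item $\sum_{i,j}y(\beta_{lij})=0$ for all $l$.
\end{itemize}
This is a linear space of dimension at most $h+2D\le3D$.

A tuple $b=(b_e)_{e\in[p]}\in B^p$ gives vector polynomials $\mathbf u,\mathbf v,\mathbf y$, and a unique $x=(x_1,\dots,x_h)$ with $\mathbf u(\beta_{lij})=x_i$ and $\mathbf v(\beta_{lij})=x_j$.
Call $b$ \emph{proper} if
\begin{equation}\label{eq:proper}
\mathbf y(z)=P(z;\mathbf u(z),\mathbf v(z)).
\end{equation}
Both sides always have degree less than $D$.
If $b$ is proper, then $\mathbf y(\beta_{lij})=Q_{lij}(x_i,x_j)$, so $x$ solves \eqref{eq:system}.
Conversely, a solution $x$ determines $\mathbf u,\mathbf v$ by interpolation and $\mathbf y$ by \eqref{eq:proper}, and the resulting tuple lies in $B^p$.
Thus the proper tuples correspond bijectively to $S$.

\emph{The graph.}
Write the indices $e\in[p]$ as pairs $(t,s)$ with $t\in[p/D]$ and $0\le s<D$.
The parts are indexed by $K$ distinct elements $a\in\F$.
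A candidate in part $a$ consists of $U,V\in\F^p$ and \emph{columns} $C_t\in B$ for $t\in[p/D]$.
With $Y=P(a;U,V)$, its \emph{rows} are
\[
R_t(w)=\sum_{s=0}^{D-1}(U_{t,s},V_{t,s},Y_{t,s})\,w^s\in\F[w]^4 .
\]
The candidate is a vertex if $R_t(a)=C_t(a)$ for all $t$.
A vertex in part $a$ and a (primed) vertex in part $a'\ne a$ are adjacent if $R_t(a')=C'_t(a)$ and $R'_t(a)=C_t(a')$ for all $t$.
There are at most $Kq^{5p}$ vertices.

For $b\in B^p$ put $F_t(z,w)=\sum_s b_{t,s}(z)w^s$.
If $b$ is proper, choose in part $a$ the candidate with $U=\mathbf u(a)$, $V=\mathbf v(a)$ and $C_t=F_t(\cdot,a)$.
Its columns lie in $B$ by linearity, and its rows are $F_t(a,\cdot)$.
So these candidates form a $K$-clique $Q_b$.
The values $\mathbf u(a)$ determine $\mathbf u$, and hence $x$ and $b$.

\emph{There are no other large cliques.}
Consider a clique that meets the parts in a set $A$ with $|A|\ge D$, and mark the data of its vertices by superscripts.
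Then
\[
R^a_t(a')=C^{a'}_t(a)\qquad\text{for all }a,a'\in A\text{ and all }t.
\]
Fix $A_0\subseteq A$ with $|A_0|=D$.
Inverting a Vandermonde matrix gives $b_{t,s}\in B$ such that $C_t^{a'}=F_t(\cdot,a')$ for all $a'\in A_0$.
For every $a\in A$, the polynomials $R^a_t$ and $F_t(a,\cdot)$ have degree less than $D$ and agree on $A_0$, so they are equal.
Comparing coefficients yields
\[
U^a=\mathbf u(a),\qquad V^a=\mathbf v(a),\qquad Y^a=\mathbf y(a).
\]
Thus \eqref{eq:proper} holds at $D$ points and hence identically, so $b$ is proper.
For every $a'\in A$, the polynomials $C^{a'}_t$ and $F_t(\cdot,a')$ now agree on $A$, so they are equal too.
The clique is therefore contained in $Q_b$.

Finally, $x$ is recovered from $Q_b$ by table look-up and interpolation.
This takes a circuit of size polynomial in $Kq^{5p}$, and $p=O(m/h+h^3)$.
\end{proof}

\subsubsection{Consequences of limiting memory space}

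\begin{lemma}\label{lem:snapshot}
There is an absolute constant $c_0$ such that the following holds for every algorithm $\mathcal A$ and a constant $c_{\mathcal A}$ depending only on $\mathcal A$.
Let $G$ be a $(D,K,L)$-encoding of $S\ne\emptyset$, and let $\varphi$ be $\varphi_G$, possibly with repeated atoms.
Suppose that $\mathcal A$ enumerates the non-empty satisfying teams of $\varphi$ in a $(K/D)$-sorted order, with space at most $d$ and, after free precomputation, delay at most $d$.
Then
\[
\rho(S)\le \sigma\cdot(c_{\mathcal A}\,d\,L\,|\varphi|)^{c_0},
\qquad\text{where }\sigma=\sum_{i=D}^K\binom Ki .
\]
In particular $\sigma\le2^K$, and $\sigma=1$ if $D=K$.
\end{lemma}
\begin{proof}
Take the configuration of $\mathcal A$ in which it outputs its first $K$-team.
From then on it outputs all satisfying $K$-teams and no team with fewer than $D$ members.
The graph has at most $\sigma|S|$ cliques with at least $D$ vertices.
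By Theorem~\ref{thm:embed}, at most $2^n\sigma|S|$ outputs remain, and hence at most $d(2^n\sigma|S|+1)$ steps.

The program for $\mathcal U$ contains $\mathcal A$, its input, this configuration, the table of $c$ and the decoding circuit.
It resumes the run.
Whenever the output is a $K$-team contained in $c(V)$, it decodes the corresponding clique and prints the result.
By observation (a) in the proof of Theorem~\ref{thm:embed}, these are exactly the teams $c(Q)$ for the $K$-cliques $Q$, so every element of $S$ is printed once.
The length of the program, its space and the time per simulated step are polynomial in $c_{\mathcal A}dL|\varphi|$.
Also $2^n=L^{O(1)}$.
\end{proof}

These formulas have no satisfying team with more than $K$ members, so any size bound of at least $K$ imposes no restriction.
For a polynomial size bound $f$, we repeat atoms until $|\varphi|\ge L$ and $f(|\varphi|)\ge K$.
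Then $|\varphi|=L^{O(1)}$ and $n=O(\log|\varphi|)$.
The empty set has constant replay cost and can be ignored.

\begin{theorem}\label{thm:exact}
Let $f$ be a polynomial size bound.
The following statements hold even with free precomputation and for formulas in $O(\log|\varphi|)$ variables.
\begin{enumerate}
\item Under \textup{(H1)}, $\ETS(\pdl,f)\notin\DSP$.
\item Suppose that $\rho(m)\ge2^{m^\gamma}$ for some $\gamma>0$ and infinitely many $m$.
Then there is $\delta>0$ such that every algorithm for $\ETS(\pdl,f)$ with polynomial delay uses space at least $2^{|\varphi|^\delta}$ on infinitely many formulas.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemmas~\ref{lem:simple} and~\ref{lem:snapshot} to a set $S$ with $\rho(S)=\rho(m)$.
The formula has length $m^{O(1)}$.
If the algorithm has delay and space at most $d$ on it, then $\rho(m)\le(dm)^{O(1)}$.
For polynomial $d$ this contradicts (H1).
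In (ii) it gives $d\ge2^{m^{\gamma/2}}$ for infinitely many $m$.
As the delay is polynomial, this is a bound on the space.
\end{proof}

The same argument applies to Horn formulas, whose models can be enumerated by non-decreasing weight with polynomial delay \cite{COS}.

\begin{corollary}
Under \textup{(H1)}, the models of Horn formulas cannot be enumerated by non-decreasing weight with polynomial delay and polynomial space, even if all clauses have the form $\neg x\vee\neg y$.
\end{corollary}
\begin{proof}
Take one such clause for each non-adjacent pair in the graph of Lemma~\ref{lem:simple}.
The models are the cliques.
Resuming the run at the first model of weight $K$ gives $\rho(m)=m^{O(1)}$, as in Lemma~\ref{lem:snapshot}.
\end{proof}

We now show that the factor in Theorem~\ref{thm:upper} is close to optimal under the stronger hypotheses.

\begin{theorem}\label{thm:approx}
Let $f$ be a polynomial size bound.
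Suppose that, for every $\varphi\in\pdl$, an algorithm enumerates the satisfying teams of cardinality between $1$ and $f(|\varphi|)$ in an $\alpha(n)$-sorted order, with polynomial space and with polynomial delay after free precomputation.
\begin{enumerate}
\item Under \textup{(H2)}, there is no $\varepsilon>0$ with $\alpha(n)=O(n^{1-\varepsilon})$.
\item Under \textup{(H3)}, $\alpha(n)$ is not $o(n/\log^3n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemmas~\ref{lem:threshold} and~\ref{lem:snapshot} to a set $S$ with $\rho(S)=\rho(m)$.
Here $|\varphi|$ and $d$ are polynomial in $L$.
So there is a constant $b\ge1$, depending only on $f$ and the algorithm, with the following property.
For all $h\ge4$ and $K\ge3h^3$, the formula has $n\le b(m/h+h^3)\log K$ variables, and
\begin{equation}\label{eq:main}
\alpha(n)\le\frac{K}{3h^3}
\quad\Longrightarrow\quad
\log\rho(m)\le K+b\Bigl(\frac mh+h^3\Bigr)\log K .
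\end{equation}

(i) Let $\alpha(n)=O(n^{1-\varepsilon})$ with $0<\varepsilon<1$.
Put $\eta=\varepsilon/9$, $h=\lceil m^{2\eta}\rceil$ and $K=\lceil m^{1-2\eta}\rceil$.
Since $8\eta<1$, both $n$ and the last expression in \eqref{eq:main} are $O(m^{1-2\eta}\log m)$.
In particular $n\le m$ for large $m$.
Hence $\alpha(n)=O(m^{1-9\eta})$, whereas $K/(3h^3)=\Omega(m^{1-8\eta})$.
So \eqref{eq:main} gives $\log\rho(m)<m^{1-\eta}$ for all large $m$, contrary to (H2).

(ii) Let $\alpha(n)=o(n/\log^3n)$, and take $\gamma\le1$ as in (H3).
Put $K=\lfloor\gamma m/2\rfloor$ and $h=\lceil(4b/\gamma)\log m\rceil$.
Then $b(m/h+h^3)\log K\le\gamma m/4+o(m)$, so again $n\le m$ for large $m$.
Hence $\alpha(n)=o(m/\log^3m)$, whereas $K/(3h^3)=\Omega(m/\log^3m)$.
So \eqref{eq:main} gives $\log\rho(m)\le3\gamma m/4+o(m)$, contrary to (H3).
\end{proof}

\begin{theorem}\label{thm:fpt}
Under \textup{(H3)}, no algorithm for $\pETS(\pdl)$ has both delay and space bounded by $g(k)\cdot|\varphi|^{O(1)}$ for a function $g$, even with free precomputation.
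\end{theorem}
\begin{proof}
For a constant $h\ge4$, use Lemmas~\ref{lem:threshold} and~\ref{lem:snapshot} with $k=K=D=3h^3$.
Such an algorithm gives
\[
\log\rho(m)\le b\,\frac{m\log(3h^3)}{h}+b_h ,
\]
where $b$ is independent of $h$ and $m$, and $b_h$ is independent of $m$.
As $h$ is arbitrary, $\log\rho(m)=o(m)$.
\end{proof}

\subsection{The role of the hypotheses}\label{sec:hyp}

We first relate replay cost to established problems.
Say that a function $F$ on bit strings of a fixed length has \emph{width} at most $m$ if its graph $\{(x,F(x))\}$ is the bijective projection, to the first coordinates, of the solution set of a quadratic system in at most $m$ variables.
Circuits of size $m$ have width $O(m)$, and so do arbitrary quadratic maps with at most $m$ inputs and outputs.

\begin{proposition}\label{prop:crypto}
There is a constant $c_1$ such that the following holds for every $F$ of width at most $m$, with $r=\rho(c_1m)$.
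\begin{enumerate}
\item If $F\colon\{0,1\}^{2\lambda}\to\{0,1\}^\lambda$ and $1\le J\le2^\lambda$, then $J$ distinct inputs with the same value can be computed from at most $r$ bits of advice in time $J\cdot(rm)^{O(1)}$.
\item If $F\colon\{0,1\}^\lambda\to\{0,1\}^\lambda$, then a circuit of size $2^{\lambda/2}(rm)^{O(1)}$ finds a preimage of every value of $F$.
\end{enumerate}
\end{proposition}
\begin{proof}
Order the pairs $(F(x),x)$ lexicographically.
Comparison with a constant has a circuit of linear size.
So every interval of pairs is described by a quadratic system in at most $c_1m$ variables and can be read off a replay of cost at most $r$.

(i) Some value has at least $2^\lambda$ preimages.
Replay an interval of $J$ pairs with this value.

(ii) Cut the list into $O(2^{\lambda/2})$ intervals of at most $2^{\lambda/2}$ pairs.
Hard-wire the last pair and a replay program for each interval.
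On input $y$, select the first interval whose last value is at least $y$.
If $y$ has a preimage, this interval contains one.
Simulate its program for $r(2^{\lambda/2}+1)$ steps and watch the output.
Each step takes $(rm)^{O(1)}$ gates.
\end{proof}

A keyless multi-collision resistant hash function with a polynomial collision bound \cite{BKP} is a polynomial-time function as in (i) with the following property for some polynomial $p$.
No polynomial-time algorithm with advice of polynomial length $a$ finds $p(\lambda,a)$ inputs with a common value, except with negligible probability.
By (i), the existence of such a function implies (H1).

Next, suppose that some family of functions needs inverting circuits of size $2^{(1/2+\varepsilon)\lambda}$ for a fixed $\varepsilon>0$ and infinitely many $\lambda$.
By (ii), this implies (H1) if the functions have polynomial circuit size, (H2) if they have circuit size $\lambda^{1+o(1)}$, and (H3) if they are quadratic maps.
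For comparison, the general inverters of \cite{HIW,MP} have size about $2^{4\lambda/5}$, and Hellman's method for random functions \cite{H} balances time and advice at about $2^{2\lambda/3}$; see \cite{NS} for recent work.

Finally, (H1) cannot be weakened in Theorem~\ref{thm:exact}(i) as stated.

\begin{theorem}\label{thm:iff}
Let $f$ be a polynomial size bound.
Then $\ETS(\pdl,f)$ can be enumerated in polynomial space with polynomial delay after free precomputation if and only if \textup{(H1)} fails.
\end{theorem}
\begin{proof}
``$\Rightarrow$'' is Theorem~\ref{thm:exact}(i).

``$\Leftarrow$'': For each $k\le f(|\varphi|)$, a circuit of polynomial size accepts exactly the sorted lists of the satisfying $k$-teams.
Let $S$ be the solution set of the associated quadratic system, and let $r$ be a polynomial bound on $\rho(S)$.
In polynomial space we can compute $Z=|S|$ and find a program witnessing $\rho(S)\le r$: try all programs, and count for each string how often it is printed.
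Cardinalities with $Z=0$ are skipped.
Otherwise the running time of the program is some $\tau\le2rZ$.

Run the program cyclically, restarting it whenever it halts, and let $P(t)$ be the number of strings completed within $t$ steps.
The function $P(t)-tZ/\tau$ has period $\tau$.
As in the cycle lemma, choose $t_0<\tau$ at which it is minimal.
Then $P(t_0+t)-P(t_0)\ge t/(2r)$ for all $t\ge0$.
So the run resumed at $t_0$ completes its $i$-th string within $2ri$ steps, and its first $Z$ strings are the elements of $S$.

For every $k$, the precomputation stores $Z$, the program and its configuration at time $t_0$, including any partly printed string.
Afterwards we apply Proposition~\ref{prop:cs} to the resumed runs for $k=1,2,\dots$ in turn and project each string to its team.
\end{proof}

\section{Conclusion}

With polynomial delay and polynomial space, the polynomially sized satisfying teams of a $\pdl$-formula can be sorted by cardinality up to a factor of $2n$.
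Under (H2) the exponent of $n$ in this factor is optimal, and under (H3) the factor is optimal up to $O(\log^3n)$.
For the exact order, superpolynomial space is already unavoidable under (H1).

All our lower bounds are conditional.
Theorem~\ref{thm:iff} shows that a proof for the exact order from an assumption that does not imply (H1) would have to exploit the limited precomputation time.

Some questions remain.
Can the gap of $\log^3n$ be closed?
Our hard formulas have length exponential in $n$; is a much better factor possible for formulas of length $n^{O(1)}$?
And is there a fixed bound on the team size for which the exact order already requires superpolynomial delay or space?

\begin{thebibliography}{99}\small
\bibitem{BS} L.~Babai and V.~T.~S\'os. Sidon sets in groups and induced subgraphs of Cayley graphs. \emph{European J. Combin.} 6, 1985.
\bibitem{BGW} M.~Ben-Or, S.~Goldwasser and A.~Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. \emph{STOC} 1988.
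\bibitem{BKP} N.~Bitansky, Y.~T.~Kalai and O.~Paneth. Multi-collision resistance: a paradigm for keyless hash functions. \emph{STOC} 2018.
\bibitem{BL} N.~Bitansky and H.~Lin. One-message zero knowledge and non-malleable commitments. \emph{TCC} 2018.
\bibitem{CS} F.~Capelli and Y.~Strozecki. Geometric amortization of enumeration algorithms. \emph{STACS} 2023. Numbering as in arXiv:2108.10208, version of August 2021.
\bibitem{CGV} B.~Codenotti, I.~Gerace and S.~Vigna. Hardness results and spectral techniques for combinatorial problems on circulant graphs. \emph{Linear Algebra Appl.} 285, 1998.
\bibitem{CKMMOV} N.~Creignou, R.~Ktari, A.~Meier, J.-S.~M\"uller, F.~Olive and H.~Vollmer. Parameterized enumeration for modification problems. \emph{LATA} 2015.
\bibitem{COS} N.~Creignou, F.~Olive and J.~Schmidt. Enumerating all solutions of a Boolean CSP by non-decreasing weight. \emph{SAT} 2011.
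\bibitem{FLN} R.~Fagin, A.~Lotem and M.~Naor. Optimal aggregation algorithms for middleware. \emph{J. Comput. Syst. Sci.} 66, 2003.
\bibitem{FGLSS} U.~Feige, S.~Goldwasser, L.~Lov\'asz, S.~Safra and M.~Szegedy. Interactive proofs and the hardness of approximating cliques. \emph{J. ACM} 43, 1996.
\bibitem{FY} M.~Franklin and M.~Yung. Communication complexity of secure computation. \emph{STOC} 1992.
\bibitem{GR} C.~Godsil and B.~Rooney. Hardness of computing clique number and chromatic number for Cayley graphs. arXiv:1502.00965.
\bibitem{HMMV} A.~Haak, A.~Meier, F.~M\"uller and H.~Vollmer. Enumerating teams in first-order team logics. arXiv:2006.06953.
\bibitem{H} M.~Hellman. A cryptanalytic time-memory trade-off. \emph{IEEE Trans. Inf. Theory} 26, 1980.
\bibitem{HIW} S.~Hirahara, R.~Ilango and R.~Williams. Beating brute force for compression problems. \emph{STOC} 2024.
\bibitem{JYP} D.~S.~Johnson, M.~Yannakakis and C.~H.~Papadimitriou. On generating all maximal independent sets. \emph{Inf. Process. Lett.} 27, 1988.
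\bibitem{KS} B.~Kimelfeld and Y.~Sagiv. Finding and approximating top-$k$ answers in keyword proximity search. \emph{PODS} 2006.
\bibitem{Lin} B.~Lin. Constant approximating $k$-clique is W[1]-hard. \emph{STOC} 2021.
\bibitem{MP} N.~Mazor and R.~Pass. The non-uniform perebor conjecture for time-bounded Kolmogorov complexity is false. \emph{ITCS} 2024.
\bibitem{M} A.~Meier. Enumeration in incremental FPT-time. arXiv:1804.07799.
\bibitem{MR} A.~Meier and C.~Reinbold. Enumeration complexity of Poor Man's propositional dependence logic. arXiv:1704.03292.
\bibitem{NS} M.~Naor and M.~Sieradzki. Prism tables: improving time-memory tradeoffs for function inversion. arXiv:2611.41810.
\bibitem{U} T.~Uno. Two general methods to reduce delay and change of enumeration algorithms. Technical Report NII-2003-004E, 2003.
\bibitem{V} J.~V\"a\"an\"anen. \emph{Dependence Logic}. Cambridge University Press, 2007.
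\bibitem{Sub} Subspace recovery and polynomial inapproximability of parameterized $k$-Clique. Preprint, arXiv:2612.22155.
\bibitem{Note} A note on total FPT-inapproximability of $k$-Clique from the $k$-Clique Hypothesis. Preprint, arXiv:2612.26260.
\end{thebibliography}

\end{document}
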